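\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\IN}{I_{\mathrm{N}}}
\newcommand{\IR}{I_{\mathrm{R}}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Exact prediction intervals for account level Monte Carlo models from three realisations per account}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction of the total collections from a large heterogeneous population of accounts, each of which can be simulated only a few times. Baynes, Cotter, Russell, Ryan and Waite proved that a normal prediction interval is asymptotically valid under kurtosis conditions, provided that the block of dependent accounts is negligible or approximately normal.

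We construct a randomised interval with a finite-sample guarantee that needs no assumption on the distribution of the dependent block. If the independent accounts are bounded and have at least three realisations each, its coverage equals the nominal level exactly, at every population size. It can be tuned to agree asymptotically with the normal interval under conditions weaker than those of Baynes et al. We prove that exactness and this agreement are incompatible with two realisations per account, at all but at most two nominal levels. For unbounded accounts we determine the optimal order of the coverage error at the usual levels.
\end{abstract}

\section{Introduction}

Collections from a portfolio of defaulted loans can be forecast by simulating every account and adding the results. Each account has its own distribution, and the population is so large that few realisations of each are affordable. Some accounts compete for operational capacity and must be simulated together, as a \emph{dependent block}. Baynes et al.\ \cite[Theorem 1]{baynes} showed that summing crude account-level sample variances gives an asymptotically valid normal prediction interval. Their theorem gives no error bound for a finite population. It also requires a non-negligible dependent block to be asymptotically normal, a property they describe as hard to prove.

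Related work does not fill these gaps. Normal approximations for many small strata are well developed \cite{bickel,tian}, with Berry--Esseen errors typically of order $n^{-1/2}$. Order-statistic and conformal intervals \cite{wilks,vovk} are distribution-free, but three simulated totals support a level of at most $3/4$. Conformal methods for sums \cite{lee,luo} rely on forms of exchangeability across units or groups, whereas here an account is exchangeable only with its own few realisations. For the mean of an independent and identically distributed sample there are confidence intervals that are asymptotically efficient and conservative in finite samples \cite{romano,austern,derumigny}, and a recent randomised construction has exact coverage \cite{loot}. Those results concern one distribution observed many times. Our problem involves many distributions, each observed a few times.

We obtain three results. First, we give an interval whose coverage error is at most a constant times the probability that an observable diagnostic exceeds a fixed threshold. This bound holds for all distributions. For bounded accounts with three realisations each, that probability can be made zero, so coverage is exact. Boundedness is automatic in debt recovery, since an account cannot pay more than its balance. Second, we show that the interval can be made asymptotically equivalent to the normal interval, and recover the theorem of \cite{baynes} under weaker conditions. Third, we prove lower bounds showing that neither the number three nor our rates for unbounded accounts can be improved.

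Several ingredients are classical. Zero-mean functions built from an exchangeable pair by antisymmetry are due to Stein \cite{stein}. Building a randomised procedure of exact level from a bounded zero-mean function is the idea behind Linnik's cotests \cite{linnik}. We also use deconvolution kernels \cite{stefanski} and Lindeberg's replacement argument. The work here lies in combining them so that the resulting function is the inclusion probability of a short, bounded interval.

Section \ref{sec:model} sets out the model. Section \ref{sec:uq} gives the interval and its properties, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:discussion} the limitations. Proofs are in the appendices.

\section{Model and notation}\label{sec:model}

Let $X_1,\ldots,X_n$ be the future collections from the independent accounts and $X_\D$ the total from the dependent block. We wish to predict $X=X_\D+\sum_iX_i$ at level $p\in(0,1)$. The simulation supplies copies $X_i^{(1)},\ldots,X_i^{(R_i)}$ of $X_i$ and copies $D_1,\ldots,D_{R_\D}$ of $X_\D$. All these variables are mutually independent. The realisation numbers are non-random and at least two. If there is no dependent block we set $X_\D=D_j=0$ and regard $R_\D$ as infinite.

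Write $\bar X_i,\bar D$ for the sample means and $\hat\sigma_i^2,\hat\sigma_\D^2$ for the unbiased sample variances. When the true variances $\sigma_i^2,\sigma_\D^2$ exist, put $s^2=\sum_i\sigma_i^2$. Let $z$ be the standard normal $(1+p)/2$ quantile. The interval of \cite{baynes} is $\IN=[\hat\mu-z\hat\sigma,\hat\mu+z\hat\sigma]$, where
\[
\hat\mu=\bar D+\sum_i\bar X_i,\qquad
\hat\sigma^2=(1+1/R_\D)\hat\sigma_\D^2+\sum_i(1+1/R_i)\hat\sigma_i^2 .
\]
Theorem 1 of \cite{baynes} states that $P(X\in\IN)\to p$ as $n\to\infty$ under (R1)--(R4) and one of (R5a), (R5b):
\begin{itemize}
\item[(R1)] the $R_i$ are fixed and at least two;
\item[(R2)] the account kurtoses are uniformly bounded;
\item[(R3)] $n\sum_i\sigma_i^4/s^4$ is bounded;
\item[(R4)] the kurtosis of $X_\D$ is $O(s^2)$;
\item[(R5a)] $\sigma_\D=o(s)$;
\item[(R5b)] $\sigma_\D^2/s^2$ and $\sum_i(1+1/R_i)\sigma_i^2/s^2$ have positive finite limits, $R_\D\to\infty$, and $(X_\D-\E X_\D)/\sigma_\D\to N(0,1)$ in distribution.
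\end{itemize}
The normal interval does need some condition on the block. If $X_\D$ is a multiple of a $\operatorname{Bernoulli}(1/5)$ variable, $s=o(\sigma_\D)$ and $R_\D\to\infty$, then the 95\% interval has limiting coverage 80\%.

Our intervals use auxiliary random numbers. We write $P^*$ and $\E^*$ for probability and expectation over these, with the simulations held fixed.

\section{Uncertainty quantification}\label{sec:uq}

\subsection{Construction of the prediction interval}

Choose $\tau>0$, $\eta\in(0,1)$ and an integer $m$ with
\begin{equation}\label{eq:m}
\frac{2}{\min(p,1-p)}-1\le m\le R_\D .
\end{equation}
Thus $m\ge3$, and $m=39$ is allowed when $p=0.95$. Two further constants $h,\delta\in(0,1)$ will be fixed as functions of $(m,\eta)$. For each account with $R_i=2$, if there are any, choose a non-random pre-estimate $\check\sigma_i^2\ge0$ of its variance, such as the emulator output in \cite{baynes}.

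\paragraph{A rank interval.} With $W_0,\ldots,W_m$ independent standard normal variables, put
\[
\hat v=\tau^2+\sum_i(1+1/R_i)\hat\sigma_i^2,\qquad
Y_j=\sum_i\bar X_i+D_j+\sqrt{\hat v}\,W_j+\tau W_0\quad(1\le j\le m).
\]
Let $k$ be an independent unbiased rounding of $(1-p)(m+1)/2$ to an adjacent integer. By \eqref{eq:m}, $1\le k\le m/2$. Define $\IR=[Y_{(k)},Y_{(m+1-k)}]$. We shall report $\IR$ with probability at least $1-\eta$, and use the remaining probability to cancel its coverage error.

\paragraph{Antisymmetric functions.} For $y=(y_0,\ldots,y_m)$ with distinct coordinates, let $S_j$ be the range of the coordinates other than $y_j$. Put $\beta=p(m+1)/m$ and
\begin{align*}
\pi_j&=S_j^{-3/2}\Big/\sum_{l=0}^mS_l^{-3/2} &&(0\le j\le m),\\
F_j&=(1-\eta)P^*\{k<\operatorname{rank}(y_j)\le m+1-k\}+\eta\beta(1-\pi_j) &&(0\le j\le m),\\
\Gamma_j&=p+(F_0-p)(1-\pi_j)-(F_j-p)(1-\pi_0) &&(1\le j\le m).
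\end{align*}
Ranks run from $1$ to $m+1$, and the probability is over $k$. The coordinate $y_0$ represents a candidate value $x$ of $X$.

\paragraph{A deconvolution kernel.} In each account hold out one realisation $X_i^{(J_i)}$, with the $J_i$ independent and uniform. Let $\tilde X_i$ be the mean of the retained realisations. Let $\tilde\sigma_i^2$ be their sample variance if $R_i\ge3$, and $\check\sigma_i^2$ if $R_i=2$. Define $y^j\in\mathbb R^m$ by
\[
y^j_j=D_j+\sum_iX_i^{(J_i)},\qquad y^j_l=D_l+\sum_i\tilde X_i\quad(l\ne j).
\]
Put
\[
\tilde a=\Big(\tau^2+\sum_i\frac{R_i+1}{R_i}\tilde\sigma_i^2,\;\;
\tau^2-\sum_i\frac{\tilde\sigma_i^2}{R_i(R_i-1)},\;\;
\sum_i\frac{\tilde\sigma_i^2}{R_i-1}\Big),
\]
and define $\hat a$ in the same way from the $\hat\sigma_i^2$. Both lie in the cone
$\mathcal A=\{(v,\lambda,\rho):v>0,\ |\lambda|\le v,\ 0\le\rho\le v\}$.
For $a=(v,\lambda,\rho)\in\mathcal A$, let $G_{j,a}$ be the function on $\mathbb R^m$ with Fourier transform
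\begin{equation}\label{eq:kernel}
\int e^{\ii t\cdot w}G_{j,a}(w)\,dw=
\exp\Big\{-\frac v2\sum_{l\ne0,j}t_l^2-\frac\lambda2(t_0^2+t_j^2)+\rho t_0t_j-hv^2\sum_{l=0}^mt_l^4\Big\},
\end{equation}
where $t=(t_1,\ldots,t_m)$ and $t_0=-(t_1+\cdots+t_m)$. This kernel may take negative values. Set
\begin{equation}\label{eq:f}
f(x)=\frac1m\sum_{j=1}^m\E^*\!\int\Gamma_j(x,y^j+w)\,G_{j,\tilde a}(w)\,dw,\qquad
r(x)=\frac{f(x)-(1-\eta)P^*(x\in\IR)}{\eta}.
\end{equation}

\paragraph{The interval.} We shall see that $\E f(X)=p$ for all distributions. It remains to produce an interval that contains each $x$ with probability $f(x)$. This is possible whenever the diagnostic
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_i\frac1{R_i}\sum_{l=1}^{R_i}g\Big(\frac{X_i^{(l)}-\bar X_i}{\sqrt{\hat v}}\Big)
+\frac1{\hat v}\Big|\sum_{i:R_i=2}(\check\sigma_i^2-\hat\sigma_i^2)\Big|,
\qquad g(x)=\min(x^2,|x|^3),
\end{equation}
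is at most $\delta$. The first term is small when no few accounts dominate the simulated variability. The second is absent when all $R_i\ge3$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} The prediction interval $\hat I$.
\begin{enumerate}
\item If $\Lambda>\delta$, return $\IR$.
\item If $\Lambda\le\delta$, return $\IR$ with probability $1-\eta$, and otherwise go to step 3.
\item Consider the pairs $(u,I)$ with $u>0$ and $I$ a connected component of $\{x:r(x)>u\}$. Give them Lebesgue measure in $u$ and counting measure in $I$. Draw a pair from this measure and return $I$. If the total mass is less than one, return the empty interval with the remaining probability.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Finite-sample results}

\begin{theorem}\label{thm:main}
There are $h,\delta\in(0,1)$ and $K<\infty$ depending only on $(m,\eta)$, and $C<\infty$ depending only on $m$, such that Algorithm 1 is well defined and the following statements hold. They apply to every $p$ satisfying \eqref{eq:m}, every $n$, every $\tau>0$, all $R_i\ge2$, and all distributions of $X_1,\ldots,X_n,X_\D$.
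\begin{enumerate}
\item[(i)] $|P(X\in\hat I)-p|\le K\,P(\Lambda>\delta)$.
\item[(ii)] $\hat I$ is bounded, $P^*(\hat I=\IR)\ge1-\eta$, and its length satisfies
\[
\E^*|\hat I|\le\E^*|\IR|+C\eta\Big(\sqrt{\hat v}+\max_{j\le m}D_j-\min_{j\le m}D_j\Big).
\]
\item[(iii)] If all $R_i\ge3$, each $X_i$ takes values in an interval of length at most $b$, and $\tau\ge b/\delta$, then
\[
P(X\in\hat I)=p .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. For example, three realisations of each bounded account and 39 of the dependent block give exactly 95\% coverage. The block may be discrete, heavy-tailed or dominant, and no lower bound on any variance is needed. The scale $\tau$ of the added noise need not grow with $n$.

For unbounded accounts with $0<s<\infty$, let $L_q=s^{-q}\sum_i\E|X_i-\E X_i|^q$.

\begin{corollary}\label{cor:rate}
If all $R_i\ge3$, then for every $q>2$ and every distribution of $X_\D$,
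\[
|P(X\in\hat I)-p|\le K_qL_q ,
\]
where $K_q$ depends only on $(m,\eta,q)$. If some $R_i=2$, the bound holds for $q=4$ provided that $|\sum_{i:R_i=2}(\check\sigma_i^2-\sigma_i^2)|\le\delta s^2/8$.
\end{corollary}

The proof is in Appendix \ref{app:rate}. The interval does not depend on $q$. Conditions (R2) and (R3) give $L_4=O(1/n)$, so in either case the coverage error is $O(1/n)$ without (R4), (R5a) or (R5b).

\subsection{Asymptotic results}

Now let $n\to\infty$, allowing all distributions and realisation numbers to vary with $n$. We use two conditions.
\begin{itemize}
\item[(A1)] For every $\epsilon>0$, $\sum_i\E[(X_i-\E X_i)^2;\,|X_i-\E X_i|>\epsilon s]=o(s^2)$.
\item[(A2)] $R_\D\to\infty$, and either $\sigma_\D=o(s)$ or $(X_\D-\E X_\D)/\sigma_\D\to N(0,1)$ in distribution.
\end{itemize}
Condition (A1) is Lindeberg's, and follows from (R2) and (R3). Condition (R5b) implies (A2). Under (R5a) the block can be counted as one more independent account. This leaves $\IN$ unchanged, preserves (A1) and makes (A2) trivial. Hence (A1) and (A2) cover every case of \cite[Theorem 1]{baynes}.

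\begin{theorem}\label{thm:asymp}
Suppose that (A1) holds, all $R_i\ge2$ and $\tau=o(s)$. The pre-estimates may be arbitrary.
\begin{enumerate}
\item[(i)] For fixed $m$, $P(X\in\IR)\to p$ whatever the distributions of $X_\D$. The same is true of $\hat I$ if $\eta\to0$.
\item[(ii)] If (A2) also holds, then $P(X\in\IN)\to p$. If moreover $\eta\to0$ and $m\to\infty$ sufficiently slowly, the end-points of $\hat I$ and $\IN$ differ by $o_P(\hat\sigma)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:asymp}. For bounded accounts with $b=o(s)$, (A1) holds, and $m$ and $1/\eta$ can grow slowly enough that $\tau=b/\delta$ is $o(s)$. With $R_i\ge3$ the same interval is then exact for every $n$ and, under (A2), asymptotically equivalent to $\IN$.

\section{Minimal number of realisations and optimal error rates}\label{sec:lower}

In this section there is no dependent block and all $R_i$ equal a fixed $R$. Let $I_n$ be any interval computed from the simulations and auxiliary random numbers. Let $\mathcal B_n$ be the class of populations with $X_i\sim\operatorname{Bernoulli}(p_i)$ and $1/4\le p_i\le3/4$. Let $\mathcal M_{n,q}$ be the class with $\sigma_i^2\ge1/4$ and $\E|X_i|^q\le2^q$ for all $i$.

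\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Let $R=2$ and $2z^4-8z^2+3\ne0$. If $\sup_{\mathcal B_n}P(X\in I_n\triangle\IN)\to0$, then
\[
\liminf_{n\to\infty}\;n\sup_{\mathcal B_n}|P(X\in I_n)-p|>0 .
\]
\item[(ii)] Let $q>2$ and $p>R/(R+1)$. If $\E|I_n|=O(\sqrt n)$ when all $X_i\sim\operatorname{Bernoulli}(1/2)$, then
\[
\liminf_{n\to\infty}\;n^{q/2-1}\sup_{\mathcal M_{n,q}}|P(X\in I_n)-p|>0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (i) excludes only two levels, approximately $0.48$ and $0.94$. At any other level, including $0.95$, an interval equivalent to $\IN$ on $\mathcal B_n$ has worst-case error at least of order $1/n$ when $R=2$. When $R=3$, Theorems \ref{thm:main} and \ref{thm:asymp} give such an interval with no error.

On $\mathcal M_{n,q}$ we have $L_q=O(n^{1-q/2})$, and $\E|\hat I|=O(\sqrt n)$ for fixed $m,\eta,\tau$. Part (ii) therefore shows that Corollary \ref{cor:rate} has the optimal order when $R\ge3$ and $p>R/(R+1)$. Taking $q=4$ shows that the rate $1/n$ is then optimal under (R2) and (R3).

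\section{Discussion}\label{sec:discussion}

For bounded accounts, three realisations each are enough to replace the asymptotic guarantee of \cite{baynes} by an exact one, at no first-order cost in the interval. The third realisation allows the variance to be estimated while one realisation is held out to stand in for the future outcome.

The results describe what the simulations make statistically possible, and we have not developed an efficient implementation. The constants are not evaluated numerically, and deconvolution is likely to make $1/\delta$ and $K$ large. Exact evaluation of $f$ involves an average over all held-out indices. The interval is randomised and is empty with probability at most $\eta$. The rank interval $\IR$, by contrast, is as cheap as $\IN$, and already removes the distributional conditions on the dependent block. As in \cite{baynes}, coverage is averaged over the simulations and presumes that the simulation model is correct.

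\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix $C$ depends only on $m$, and $K$ only on $(m,h)$. Both may change from line to line. We write $\TV$ for the total variation of a function of one real variable. Note that \eqref{eq:m} gives $2/m\le\beta\le1-1/m$. We need three lemmas.

\begin{lemma}\label{lem:gamma}
Let $\omega=1-\pi_0$, and let $d$ be the distance from $y_0$ to the convex hull of $y_1,\ldots,y_m$.
\begin{enumerate}
\item[(a)] $\Gamma_j$ is invariant under a common translation of all coordinates. Exchanging $y_0$ and $y_j$ changes it to $2p-\Gamma_j$.
\item[(b)] $m^{-1}\sum_{j=1}^m\Gamma_j=F_0$.
\item[(c)] $\frac12(1+d/S_0)^{-3/2}\le\omega\le C(1+d/S_0)^{-3/2}$ and $|\Gamma_j|\le4\omega$.
\item[(d)] As functions of $y_0$, $\TV(\omega)\le2$ and $\TV(\Gamma_j)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from the definitions. For (b), note that
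\[
\sum_{j=0}^mF_j=(1-\eta)(m+1-2\E^*k)+\eta\beta m=(m+1)p .
\]
Hence $\sum_{j\ge1}(F_j-p)=-(F_0-p)$. Since $\sum_{j\ge1}(1-\pi_j)=m-\omega$, we obtain $\sum_{j\ge1}\Gamma_j=mp+m(F_0-p)$.

For (c), write $\omega=A/(1+A)$ with $A=\sum_{j\ge1}(S_0/S_j)^{3/2}$. The bounds on $\omega$ follow from $d\le S_j\le S_0+d$ for $j\ge1$. The rank term in $F_0$ vanishes unless $d=0$, in which case $\omega\ge1/2$. Thus $F_0\le2\omega$. Now use $\Gamma_j=F_0-(F_0-p)\pi_j-(F_j-p)\omega$, together with $\pi_j\le\omega$ and $0\le F_l\le1$.

For (d), consider the second smallest of $y_1,\ldots,y_m$. As $m\ge3$, it lies in the convex hull of any $m-1$ of them. Each $S_j$ with $j\ge1$ is therefore non-increasing in $y_0$ to the left of this point and non-decreasing to the right. So $\omega$ is unimodal with values in $[0,1]$, and $\TV(\omega)\le2$.

The points $y_1,\ldots,y_m$ cut the line into $m+1$ gaps. On each gap all ranks are constant and all $S_l$ are affine in $y_0$. If $E_0,\ldots,E_m$ are independent standard exponential variables, $\pi_j$ is the probability that $l=j$ minimises $E_l^{2/3}S_l$. For fixed $(E_l)$, the values of $y_0$ for which this happens form an interval in each gap. Hence $\TV(\pi_j)\le2(m+1)$. Sums and products of bounded functions of bounded variation give $\TV(\Gamma_j)\le C$.
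\end{proof}

We next record some properties of the kernel. The right-hand side of \eqref{eq:kernel} is a real, even Schwartz function, equal to one at the origin and depending smoothly on $a$. Thus $G_{j,a}$ is a real Schwartz function with integral one, depending smoothly on $a$. Also $G_{j,a}(w)=v^{-m/2}G_{j,a/v}(w/\sqrt v)$, and the section $v=1$ of $\mathcal A$ is compact. For $a\in\mathcal A$ and $a'$ in that section it follows that
\begin{equation}\label{eq:G}
\|G_{j,a}\|_1\le K,\qquad\int|w|^2|G_{j,a}(w)|\,dw\le Kv,\qquad\|G_{j,a}-G_{j,a'}\|_1\le K|a-a'| .
\end{equation}
The last bound comes from smoothness when $1/2\le v\le2$, and from the first bound otherwise. The second and third derivatives of $G_{j,a'}$ also have $L^1$ norm at most $K$.

\begin{lemma}\label{lem:exact}
For all distributions, $|f|\le K$ and $\E f(X)=p$.
\end{lemma}

\begin{proof}
The bound follows from Lemma \ref{lem:gamma}(c) and \eqref{eq:G}. Fix $j$, and condition on the indices $J_i$, the retained realisations and the $D_l$ with $l\ne j$. This fixes $\tilde a$ and the $y^j_l$ with $l\ne j$, while $X$ and $y^j_j$ remain independent and identically distributed. Write the integral in \eqref{eq:f} as $H(x,y^j_j)$. It suffices to prove that
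\begin{equation}\label{eq:anti}
H(x,x')+H(x',x)=2p .
\end{equation}

Define a linear involution $T$ of $\mathbb R^m$ by $(Tw)_j=-w_j$ and $(Tw)_l=w_l-w_j$ for $l\ne j$. Its adjoint exchanges $t_j$ with $t_0$ and fixes the other $t_l$. Since \eqref{eq:kernel} is symmetric in $t_0$ and $t_j$, the signed measure $G_{j,\tilde a}(w)\,dw$ is invariant under $T$.

Replace $w$ by $Tw$ in the integral defining $H(x',x)$. The arguments of $\Gamma_j$ in positions $0$, $j$ and $l\ne0,j$ become
\[
x',\qquad x-w_j,\qquad y^j_l+w_l-w_j .
\]
Adding $w_j$ to all of them and exchanging the first two gives $x$, $x'+w_j$ and $y^j_l+w_l$. These are the arguments in $H(x,x')$. Lemma \ref{lem:gamma}(a) and $\int G_{j,\tilde a}=1$ give \eqref{eq:anti}.
\end{proof}

The construction is equivariant under a change of monetary unit. When the simulations are held fixed we may therefore assume that $\hat v=1$, so that $\tau\le1$. Define $c\in\mathbb R^m$ by $c_l=D_l+\sum_i\bar X_i$. Let $\varphi$ be the density of $Y-c$ under $P^*$, which is centred normal with covariance $\mathrm{Id}+\tau^2\mathbf 1\mathbf 1^{\mathsf T}$. Put
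\[
\zeta_j=y^j-c,\qquad\psi_j(w)=\E^*G_{j,\tilde a}(w-\zeta_j).
\]

\begin{lemma}\label{lem:approx}
For every $\epsilon>0$ there are $h,\delta\in(0,1)$, depending only on $(m,\epsilon)$, such that $\hat v=1$ and $\Lambda\le\delta$ imply
\[
\int(1+|w|)^{3/2}|\psi_j(w)-\varphi(w)|\,dw\le\epsilon\qquad(1\le j\le m).
\]
\end{lemma}

\begin{proof}
Assume $\Lambda\le1$. Under $P^*$ the variables $u_i=X_i^{(J_i)}-\bar X_i$ are independent and centred, with $\E^*u_i^2=(R_i-1)\hat\sigma_i^2/R_i$ and $\sum_i\E^*g(u_i)\le\Lambda$.

We first replace $\tilde a$ by $\hat a$. For $R_i\ge3$,
\[
\tilde\sigma_i^2-\hat\sigma_i^2=-\frac{R_i}{(R_i-1)(R_i-2)}\,(u_i^2-\E^*u_i^2).
\]
So each coordinate of $\tilde a-\hat a$ is a linear combination of the $u_i^2-\E^*u_i^2$ with bounded coefficients, plus a term of size at most $3\Lambda/2$ from the accounts with $R_i=2$. Split $u_i^2$ according to whether $|u_i|\le1$. The variances of the small parts sum to at most $\Lambda$, as do the means of the large parts. Hence $\E^*|\tilde a-\hat a|\le C\sqrt\Lambda$, and \eqref{eq:G} gives
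\begin{equation}\label{eq:step1}
\|\psi_j-\E^*G_{j,\hat a}(\cdot-\zeta_j)\|_1\le K\sqrt\Lambda .
\end{equation}

We next make $\zeta_j$ normal. Its $j$th coordinate is $\sum_iu_i$, and its other coordinates all equal $-\sum_iu_i/(R_i-1)$. Replace the $u_i$ one at a time by independent centred normal variables $u_i'$ with the same variances. The second-order Taylor expansion of $\zeta\mapsto G_{j,\hat a}(\cdot-\zeta)$ has remainder at most $Kg(u_i)$, or $Kg(u_i')$, in $L^1$. The terms of order at most two cancel in expectation.

To bound the normal remainders, write $\alpha^2=\E^*u_i^2$, so that $\E^*g(u_i')\le Cg(\alpha)$. If the event $|u_i|>1$ contributes at least half of $\alpha^2$, then $\alpha^2\le2\E^*g(u_i)$. Otherwise Jensen's inequality gives $\alpha^3\le2^{3/2}\E^*g(u_i)$. Thus $\E^*g(u_i')\le C\E^*g(u_i)$, and the replacements cost at most $K\Lambda$ in total.

The resulting normal vector has the same covariance as $\zeta_j$. Writing $\hat a=(1,\hat\lambda,\hat\rho)$, we have
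\[
t\cdot\zeta_j=\sum_iu_i\frac{R_it_j+t_0}{R_i-1},\qquad
\Var^*(t\cdot\zeta_j)=(1-\hat\lambda)t_j^2+2\hat\rho t_0t_j+(\tau^2-\hat\lambda)t_0^2 .
\]
By \eqref{eq:kernel}, the convolution of its law with $G_{j,\hat a}$ is the function $\varphi_h$ with Fourier transform
\[
\exp\Big\{-\frac12\sum_{l=1}^mt_l^2-\frac{\tau^2}2t_0^2-h\sum_{l=0}^mt_l^4\Big\}.
\]
Together with \eqref{eq:step1}, this proves $\|\psi_j-\varphi_h\|_1\le K\sqrt\Lambda$.

Finally we insert the weight. Since $\E^*|\zeta_j|^2\le m$ and $\E^*|\tilde a|\le C$, \eqref{eq:G} gives $\int(1+|w|)^2(|\psi_j|+|\varphi_h|)\le K$. By H\"older's inequality,
\[
\int(1+|w|)^{3/2}|\psi_j-\varphi_h|\le K\|\psi_j-\varphi_h\|_1^{1/4}\le K\Lambda^{1/8}.
\]
As $h\downarrow0$, $\varphi_h\to\varphi$ in Schwartz space, uniformly in $\tau\in[0,1]$, because the same is true of the Fourier transforms. Choose $h$ so that $\int(1+|w|)^{3/2}|\varphi_h-\varphi|\le\epsilon/2$, and then $\delta$ so that $K\delta^{1/8}\le\epsilon/2$.
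\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $h,\delta$ from Lemma \ref{lem:approx}, with $\epsilon$ to be chosen below. Fix simulations with $\Lambda\le\delta$ and rescale so that $\hat v=1$. By definition,
\[
\E^*F_0(x,Y)=(1-\eta)P^*(x\in\IR)+\eta r_0(x),\qquad r_0(x)=\beta\E^*\omega(x,Y).
\]
Lemma \ref{lem:gamma}(b) and \eqref{eq:f} therefore give $r=r_0+e/\eta$, where
\[
e(x)=\frac1m\sum_{j=1}^m\int\Gamma_j(x,c+w)\{\psi_j(w)-\varphi(w)\}\,dw .
\]

We compare $e$ with $r_0$ pointwise. Put $B=1+\max_{j\le m}D_j-\min_{j\le m}D_j$ and $\Omega(x)=(1+|x-c_1|/B)^{-3/2}$. Every coordinate of $c+w$ is within $M=B(1+|w|)$ of $c_1$. At the point $(x,c+w)$ we thus have $S_0\le2M$ and $d\ge|x-c_1|-M$, so
\[
1+\frac d{S_0}\ge\frac{M+|x-c_1|}{2M}\ge\frac{1+|x-c_1|/B}{2(1+|w|)} .
\]
By Lemma \ref{lem:gamma}(c), $\omega(x,c+w)\le C(1+|w|)^{3/2}\Omega(x)$.

For a lower bound, choose $l\ne l'$ with $D_l-D_{l'}=B-1$. The event $\{w_l-w_{l'}\ge1,\ |w|\le2\}$ has probability at least $1/C$ under $\varphi$, whose covariance has eigenvalues in $[1,m+1]$. On this event $S_0\ge B$ and $d\le|x-c_1|+2$, so $\omega(x,c+w)\ge\Omega(x)/C$. Combining these bounds with Lemmas \ref{lem:gamma} and \ref{lem:approx} yields
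\[
\Omega/C\le r_0\le C\Omega,\qquad|e|\le C\epsilon\Omega,\qquad\TV(r_0)\le2-2/m,\qquad\TV(e)\le C\epsilon .
\]
Choose $\epsilon$ to be $\eta$ times a sufficiently small constant depending on $m$. Then
\begin{equation}\label{eq:r}
0\le r\le C\Omega,\qquad\TV(r)\le2 .
\end{equation}

We can now justify step 3. The function $r$ is continuous, since translation invariance moves $x$ from the bounded functions $\Gamma_j,\omega$ into the integrable functions $\psi_j,\varphi$. By \eqref{eq:r}, each set $\{r>u\}$ with $u>0$ is a union of bounded open intervals. Banach's indicatrix theorem states that $\TV(r)=\int\#\{x:r(x)=u\}\,du$ for continuous $r$. Two components can share an end-point only at a strict local minimum of $r$, and there are at most countably many of these. Hence the measure in step 3 has total mass at most $\TV(r)/2\le1$.

Step 3 includes a given $x$ with probability $\int_0^\infty1\{r(x)>u\}\,du=r(x)$. Its expected length is therefore $\int r\le C\int\Omega=4CB$. Returning to the original units proves (ii).

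We have shown that $P^*(x\in\hat I)=f(x)$ for every $x$ when $\Lambda\le\delta$. Since $X$ is independent of $\hat I$ and the simulations, Lemma \ref{lem:exact} gives
\[
|P(X\in\hat I)-p|=\big|\E\big[1\{X\in\IR\}-f(X);\ \Lambda>\delta\big]\big|\le(1+K)P(\Lambda>\delta),
\]
which is (i). Under the hypotheses of (iii), $|X_i^{(l)}-\bar X_i|\le b\le\delta\sqrt{\hat v}$ for all $i$ and $l$. Hence $\Lambda\le\delta\sum_i\hat\sigma_i^2/\hat v\le\delta$ always, and (iii) follows from (i).
\end{proof}

\section{Proof of Corollary \ref{cor:rate}}\label{app:rate}

\begin{proof}
Assume $L_q<\infty$. By Theorem \ref{thm:main}(i) it suffices to show that $P(\Lambda>\delta)\le K_qL_q$.

Put $U_i=\hat\sigma_i^2/s^2$, so that $\sum_i\E U_i=1$. Since $\hat\sigma_i^2$ is the average of $(X_i^{(l)}-X_i^{(l')})^2/2$ over $l\ne l'$, Jensen's inequality gives $\sum_i\E U_i^{q/2}\le2^qL_q$. Define $t$ by $t^{q/2-1}=2^{q+2}L_q$. Then $\sum_i\E\min(U_i,t)\ge3/4$. The Chernoff bound for independent variables in $[0,t]$ gives
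\[
P(\hat v<s^2/2)\le P\Big\{\sum_i\min(U_i,t)<\tfrac12\Big\}\le e^{-1/(24t)}\le K_qL_q .
\]

Next, $g(x)\le\delta x^2/4+(4/\delta)^{q-2}|x|^q$. On the event $\hat v\ge s^2/2$, the first term of \eqref{eq:Lambda} is therefore at most
\[
\frac\delta4+K_qs^{-q}\sum_i\frac1{R_i}\sum_l|X_i^{(l)}-\bar X_i|^q .
\]
By Markov's inequality this exceeds $\delta/2$ with probability at most $K_qL_q$. This completes the proof when all $R_i\ge3$.

Otherwise, on the same event, the second term of \eqref{eq:Lambda} can exceed $\delta/2$ only if $|\sum_{i:R_i=2}(\hat\sigma_i^2-\sigma_i^2)|>\delta s^2/8$. By Chebyshev's inequality this has probability at most $K_4L_4$.
\end{proof}

\section{Proof of Theorem \ref{thm:asymp}}\label{app:asymp}

\begin{proof}
Let $v=\sum_i(1+1/R_i)\sigma_i^2\in[s^2,3s^2/2]$ and $\xi_{il}=X_i^{(l)}-\E X_i$. The variable $Z=\sum_i(X_i-\bar X_i)$ is the sum of the independent terms $X_i-\E X_i$ and $-\xi_{il}/R_i$. By (A1) these satisfy Lindeberg's condition, so $Z/\sqrt v\to N(0,1)$ in distribution. Also
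\[
\hat\sigma_i^2=\frac1{R_i}\sum_l\xi_{il}^2-\frac1{R_i(R_i-1)}\sum_{l\ne l'}\xi_{il}\xi_{il'} .
\]
The cross terms contribute to $\hat v$ a centred variable with variance $O(\sum_i\sigma_i^4)=o(s^4)$. Truncate the squares at $|\xi_{il}|\le\epsilon s$. The truncated contribution has variance $O(\epsilon^2s^4)$, and the remainder has mean $o(s^2)$. Hence $\hat v/v\to1$ in probability.

For (i), the event $X\in\IR$ says that $X_\D+Z-\tau W_0$ lies between two order statistics of the $D_j+\sqrt{\hat v}\,W_j$. Replacing $\hat v$ by $v$ changes its probability by $o(1)$, because the total variation distance between $N(0,\hat v\,\mathrm{Id})$ and $N(0,v\,\mathrm{Id})$ on $\mathbb R^m$ tends to zero in probability. Now condition on $X_\D$, the $D_j$, $W_1,\ldots,W_m$ and $k$. The event says that $Z-\tau W_0$ lies in a given interval. Convergence to a normal law is uniform over intervals, so we may replace $Z-\tau W_0$ by an independent $N(0,v)$ variable at a further cost of $o(1)$. We are left with $m+1$ independent, identically distributed continuous variables, for which the probability is $1-2\E^*k/(m+1)=p$. The claim for $\hat I$ follows from Theorem \ref{thm:main}(ii).

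For (ii), put $\sigma^2=v+\sigma_\D^2$. Since $R_\D\to\infty$, we have $\bar D-\E X_\D=o_P(\sigma)$. We also have $\hat\sigma_\D^2-\sigma_\D^2=o_P(\sigma^2)$. If $\sigma_\D=o(s)$, this is Markov's inequality. In the other case the squares $(X_\D-\E X_\D)^2/\sigma_\D^2$ converge in distribution and have the same mean as their limit. They are therefore uniformly integrable, and the weak law of large numbers applies. Thus $\hat\sigma/\sigma\to1$ in probability.

By passing to subsequences on which $\sigma_\D/\sigma$ converges, we obtain $(X-\hat\mu)/\hat\sigma\to N(0,1)$, which proves the validity of $\IN$. In the same way, for fixed $m$ the variables $(Y_j-\hat\mu)/\hat\sigma$ converge jointly to independent standard normal variables. The order statistics of such variables with indices $k$ and $m+1-k$ tend in probability to $-z$ and $z$ as $m\to\infty$. A diagonal choice of $m$, together with $P(\hat I\ne\IR)\le\eta$, completes the proof.
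\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of part (i)]
We construct a signed average of coverage probabilities, with total weight zero, which is of exact order $1/n$ for every interval equivalent to $\IN$.

\emph{Step 1: reduction to three statistics.} Draw the $p_i$ independently from a distribution on $[1/4,3/4]$. Let $\theta_l$ be the probability that exactly $l$ of $X_i,X_i^{(1)},X_i^{(2)}$ equal one. The vector $\theta=(\theta_1,\theta_2,\theta_3)$ determines the resulting law $P_\theta$. It ranges over the convex hull of the curve $(3u(1-u)^2,3u^2(1-u),u^3)$, $1/4\le u\le3/4$, which has non-empty interior. Fix a smooth probability density $\nu$ with compact support in that interior.

Let $T$ be the total number of ones among all $3n$ variables, $V=\hat\sigma^2$ and $Z=X-\hat\mu$. If $n_l$ accounts have exactly $l$ simulated ones, then
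\[
T=X+n_1+2n_2,\qquad V=3n_1/4,\qquad Z=X-n_1/2-n_2 .
\]
Thus $(T,V,Z)$ determines $(n_1,n_2,X)$. Given these, all arrangements of the simulations are equally likely, whatever $\theta$ may be. So $f_n=P_\theta(X\in I_n\mid T,V,Z)$ does not depend on $\theta$. With $f^0=1\{|Z|\le z\sqrt V\}$, the hypothesis gives
\begin{equation}\label{eq:close}
\sup_\theta\E_\theta|f_n-f^0|\to0 .
\end{equation}

Let $\partial=3\partial_{\theta_1}-3\partial_{\theta_2}+\partial_{\theta_3}$. On the values of $(T,V,Z)$ define
\[
\Pi_n=\int\nu(\theta)P_\theta\,d\theta,\qquad\Pi_n'=n\int\partial^2\nu(\theta)P_\theta\,d\theta .
\]
Since $\int\partial^2\nu=0$,
\begin{equation}\label{eq:dual}
\Big|\int f_n\,d\Pi_n'\Big|\le n\|\partial^2\nu\|_1\sup_{\mathcal B_n}|P(X\in I_n)-p| .
\end{equation}
It suffices to show that the left-hand side has a positive limit.

\emph{Step 2: Fourier transforms.} The contribution of one account to $(T,V,Z)$ has characteristic function $\chi_\theta=1+\sum_{l=1}^3\theta_l(\chi_l-1)$, where
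\[
\chi_1=e^{\ii\xi_1}e_+,\quad\chi_2=e^{2\ii\xi_1}e_-,\quad\chi_3=e^{3\ii\xi_1},\qquad
e_\pm=\tfrac13e^{\pm\ii\xi_3}+\tfrac23e^{3\ii\xi_2/4\mp\ii\xi_3/2}.
\]
Put $A=\partial\chi_\theta=(e^{\ii\xi_1}-1)^3+3e^{\ii\xi_1}(e_+-1)-3e^{2\ii\xi_1}(e_--1)$, which does not depend on $\theta$. After integration by parts, the transforms of $\Pi_n$ and $\Pi_n'$ are
\begin{equation}\label{eq:ft}
\int\nu\chi_\theta^n\,d\theta\qquad\text{and}\qquad n^2(n-1)A^2\int\nu\chi_\theta^{n-2}\,d\theta .
\end{equation}

Write $N=|\xi_1|+|\xi_2|+\xi_3^2$. Direct calculation gives
\[
e_\pm=1+\tfrac12\ii\xi_2-\tfrac14\xi_3^2+O(N^{3/2}),\qquad
e_+-e_-=\tfrac43\ii\sin(\xi_3/2)\{\cos(\xi_3/2)-e^{3\ii\xi_2/4}\}.
\]
With $t_\theta=\theta_1+2\theta_2+3\theta_3$ and $v_\theta=(\theta_1+\theta_2)/2$, it follows that, uniformly in $\xi$ and $\theta$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\chi_\theta&=\exp(\ii t_\theta\xi_1+\ii v_\theta\xi_2-v_\theta\xi_3^2/2)+O(N^{3/2}),\\
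A&=\tfrac14\ii\xi_3\{(\ii\xi_3)^2-6\ii\xi_2\}+O(N^2).
\end{aligned}
\end{equation}

The possible one-account contributions generate a lattice of rank three. Let $Q$ be a fundamental parallelepiped of its dual lattice, centred at the origin. The equalities $\chi_1=\chi_2=\chi_3=1$ hold only on the dual lattice. Near the origin, $|\chi_3-1|$ is of order $|\xi_1|$, $|e_+-1|$ is of order $|\xi_2|+\xi_3^2$, and $|e_+-1|\le|\chi_1-1|+|\xi_1|$. Hence $\max_l|\chi_l-1|\ge cN$ on $Q$, for some $c>0$.

For all positive integers $n'$ and $j$,
\[
\partial_{\theta_l}^j\chi_\theta^{n'+j}=(n'+1)\cdots(n'+j)(\chi_l-1)^j\chi_\theta^{n'} .
\]
Integrating by parts $j$ times and using $|\chi_\theta|\le1$, we obtain
\begin{equation}\label{eq:decay}
\Big|\int\nu\chi_\theta^{n'}\,d\theta\Big|\le C_j(1+n'N)^{-j}\qquad(\xi\in Q).
\end{equation}

\emph{Step 3: local limits.} Use the coordinates $(t,v,x)=(T/n,V/n,Z/\sqrt n)$. Let $\nu_1$ be the density of $(t_\theta,v_\theta)$ under $\nu$. It is smooth, with compact support in $\{v>0\}$. Writing $\phi$ and $\Phi$ for the standard normal density and distribution function, put
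\[
\psi(t,v,x)=\nu_1(t,v)\,v^{-1/2}\phi(x/\sqrt v),\qquad\mathcal L=\tfrac14\partial_x(\partial_x^2-6\partial_v).
\]
Let $\psi'=(\mathcal L^*)^2\psi$, where $\mathcal L^*$ is the formal adjoint. Both $\psi$ and $\psi'$ are Schwartz functions.

Replace $\xi$ by $(\xi_1/n,\xi_2/n,\xi_3/\sqrt n)$ in \eqref{eq:ft}, which replaces $N$ by $N/n$. By \eqref{eq:taylor}, the two transforms differ from those of $\psi$ and $\psi'$ by at most $n^{-1/2}$ times a fixed polynomial in $N$. By \eqref{eq:decay}, on the rescaled $Q$ these differences are also $O\{(1+N)^{-j}\}$ for every $j$, uniformly in $n$. The geometric mean of the two bounds shows that the differences have $L^1$ norm $O(n^{-1/4})$ there. Outside the rescaled $Q$, the transforms of $\psi$ and $\psi'$ have $L^1$ norm smaller than any power of $1/n$.

Spread each point mass of $\Pi_n$ and $\Pi_n'$ uniformly over its lattice cell. By Fourier inversion, the resulting densities are uniformly within $O(n^{-1/4})$ of $\psi$ and $\psi'$. The coordinates $t$ and $v$ are bounded. Hoeffding's inequality gives $\sup_\theta P_\theta(|x|>\log n)=o(1/n)$, so both measures have total variation $o(1)$ outside a region of volume $O(\log n)$. The two densities therefore converge in $L^1$ to $\psi$ and $\psi'$.

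Extend $f_n$ to be constant on cells, setting it to zero on cells that cannot occur. By \eqref{eq:close}, $\int|f_n-1\{|x|\le z\sqrt v\}|\,\psi\to0$. The derivatives of a smooth function vanish almost everywhere on its zero set, so the measure with density $|\psi'|$ is absolutely continuous with respect to that with density $\psi$. Since $0\le f_n\le1$, we conclude that
\begin{equation}\label{eq:limit}
\int f_n\,d\Pi_n'\to\int1\{|x|\le z\sqrt v\}\,\psi' .
\end{equation}

\emph{Step 4: evaluation of the limit.} Mollify the indicator in $x$, integrate by parts, and let the mollification tend to zero. The right-hand side of \eqref{eq:limit} becomes $\int\nu_1(t,u)\,(\mathcal L^2H_u)(u,0)\,dt\,du$, where
\[
H_u(v,x)=\Phi\Big(\frac{z\sqrt v-x}{\sqrt u}\Big)+\Phi\Big(\frac{z\sqrt v+x}{\sqrt u}\Big)-1 .
\]
Since $16\mathcal L^2=\partial_x^6-12\partial_x^4\partial_v+36\partial_x^2\partial_v^2$,
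\begin{align*}
(\mathcal L^2H_u)(u,0)&=\frac1{8u^3}\big\{\Phi^{(6)}(z)-6z\Phi^{(5)}(z)+9z^2\Phi^{(4)}(z)-9z\Phi^{(3)}(z)\big\}\\
&=-u^{-3}z\phi(z)(2z^4-8z^2+3).
\end{align*}
This is non-zero and has the same sign for all $u>0$. The limit in \eqref{eq:limit} is therefore non-zero, and \eqref{eq:dual} proves the result.
\end{proof}

\begin{proof}[Proof of part (ii)]
Start with the population in which all $X_i\sim\operatorname{Bernoulli}(1/2)$. Let $c_0$ be its coverage probability, and choose $c$ such that $\E|I_n|\le c\sqrt n$ for large $n$. Choose $H$ with $c/H<(R+1)p-R$. By Fubini's theorem, $\int P(X+\Delta\in I_n)\,d\Delta=\E|I_n|$. Hence there is a $\Delta\in[0,H\sqrt n]$ with $P(X+\Delta\in I_n)\le c/H$.

Put $\alpha=H^{-q}n^{1-q/2}$. Form a second population by adding $\Delta$ with probability $\alpha/n$, independently, to every future outcome and every realisation. Each added term has $q$th moment at most one, so both populations belong to $\mathcal M_{n,q}$. Let $c_1$ be the coverage probability for the second.

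There are no additions with probability $1-(R+1)\alpha+O(\alpha^2)$. There is an addition in the simulations with probability at most $R\alpha$. The future outcomes receive exactly one addition with probability at most $\alpha$, and more than one with probability $O(\alpha^2)$. Therefore
\[
c_1\le\{1-(R+1)\alpha\}c_0+R\alpha+\alpha c/H+O(\alpha^2).
\]
If both $c_0$ and $c_1$ are within $\epsilon_n$ of $p$, then for large $n$
\[
2\epsilon_n\ge\alpha\{(R+1)p-R-c/H\}-O(\alpha^2).
\]
The term in braces is a positive constant, which proves the claim.
\end{proof}

\end{document}
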